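# Exact Isometry Thresholds for Nonconvex Matrix Recovery under Arbitrary Sampling Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp guarantees against spurious local minima in matrix recovery require the measurements to nearly preserve the Frobenius norm. This excludes matrix completion and power system measurements, which miss most entries. We require instead that the measurements preserve some entrywise weighted norm, up to a constant $\delta$. Suppose that the $k\times k$ diagonal blocks of a rank-$k$ ground truth are known, nonsingular, and imposed as constraints. For every search rank $r\ge2k$, we prove that spurious local minima are excluded if and only if $\delta\le1-2k/r$ in the complex case, and $\delta\le1-2(k+1)/(r-1)$ in the real case. These thresholds do not depend on the dimension, the weights, or the coherence of the ground truth. Without the constraints no such threshold exists: even for $k=1$ and $\delta=0$, spurious local minima occur at search rank $n/2-1$.

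## 1. Introduction

In *low-rank matrix recovery*, an $n\times n$ matrix $M^\star\succeq0$ of rank $k$, over $\mathbb F=\mathbb R$ or $\mathbb C$, is observed through $b=\mathcal A(M^\star)$. Here $\mathcal A$ is a real-linear map into $\mathbb R^m$. The nonconvex approach fixes a search rank $r\ge k$ and applies local search to

$$\underset{X\in\mathbb F^{n\times r}}{\text{minimize}}\quad f(X)\equiv\tfrac12\|\mathcal A(XX^*)-b\|^2.\tag{1}$$

Under the restricted isometry property (RIP), this problem is well understood.

**Theorem 1** (Zhang, Sojoudi and Lavaei, 2019, for $r=k=1$; Zhang, 2021). *Let $\mathbb F=\mathbb R$ and $r<n$. Suppose that $(1-\delta)\|E\|_F^2\le\|\mathcal A(E)\|^2\le(1+\delta)\|E\|_F^2$ whenever $\operatorname{rank}E\le r+k$. If $\delta<1/(1+\sqrt{k/r})$, then every second-order critical point of (1) satisfies $XX^*=M^\star$. The bound is sharp for $k=1$ and for $k=r$.*

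The hypothesis fails as soon as one entry of $M^\star$ goes unmeasured. It therefore fails for matrix completion and for power system state estimation, two of the applications that motivate the theory. Zhang, Sojoudi and Lavaei (2019, Section 3.1) asked whether sharp guarantees extend to weaker forms of RIP. We answer this question for isometry with respect to arbitrary entrywise weights.

Our positive results assume that the diagonal is known. Split the rows into $N$ blocks $X_1,\dots,X_N$, and suppose that each diagonal block $M^\star_{ii}$ is known and has rank $k$. Factor $M^\star_{ii}=C_iC_i^*$, where $C_i$ has $k$ columns, and absorb the $C_i$ into $\mathcal A$. We may then assume that $n=Nk$ and $M^\star_{ii}=I_k$, and solve

$$\text{minimize}\quad f(X)\quad\text{subject to}\quad X_iX_i^*=I_k,\qquad i=1,\dots,N.\tag{2}$$

**Definition 2** (Weighted RIP). Given weights $w_{ij}=w_{ji}\ge0$, let $\|E\|_w^2=\sum_{i,j}w_{ij}\|E_{ij}\|_F^2$. The map $\mathcal A$ satisfies $(\delta,w)$-RIP, with $0\le\delta<1$, if

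$$(1-\delta)\|E\|_w^2\le\|\mathcal A(E)\|^2\le(1+\delta)\|E\|_w^2\tag{3}$$

for all Hermitian $E$ with zero diagonal blocks and rank at most $k(r+1)^2$. The weights are *connected* if the pairs with $w_{ij}>0$ form a connected graph.

Constant weights give a classical RIP. Observing the blocks on the edges of a graph gives $\delta=0$. Measuring several overlapping principal submatrices, each with RIP constant $\delta$, gives (3) with $w_{ij}$ equal to the number of submatrices that contain block $(i,j)$.

For $k=1$, the normalization $M^\star_{ii}=1$ merely changes the weights. The entries of the ground truth may therefore have arbitrary magnitudes.

## 2. Main Results

Let $\chi=1$ if $\mathbb F=\mathbb R$ and $\chi=0$ if $\mathbb F=\mathbb C$. Define

$$\delta^\star\equiv1-\frac{2(k+\chi)}{r-\chi}.$$

For problem (2), $\nabla f$ and $\nabla^2f$ denote the Riemannian gradient and Hessian.

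**Theorem 3** (Sharp global guarantee). *Let $r\ge2k$ and $0\le\delta<1$.*

- *If $\delta\le\delta^\star$ and $\mathcal A$ satisfies $(\delta,w)$-RIP for some connected $w$, then (2) has no spurious local minima:*
$$\nabla f(X)=0,\quad\nabla^2f(X)\succeq0\quad\iff\quad XX^*=M^\star.$$
- *If $\delta>\delta^\star$, then there are $N$, positive weights $w$, a ground truth $M^\star$, and a map $\mathcal A$ satisfying (3) at every rank, for which (2) has a local minimum with $f(X)>0$.*

In terms of the condition number $\kappa=(1+\delta)/(1-\delta)$, the threshold reads

$$r\ge k+\kappa k\quad\text{(complex)},\qquad\qquad r\ge k+2+\kappa(k+1)\quad\text{(real)}.$$

The graph need not be sparse, random, or an expander. The guarantee also tolerates noise and inexact optimization.

**Theorem 4** (Stable guarantee). *Let $\mathcal A$ satisfy $(\delta,w)$-RIP with $\delta<\delta^\star$, and let $b=\mathcal A(M^\star)+e$. Every feasible $X$ with $\nabla^2f(X)\succeq-\gamma I$, where $\gamma\ge0$, satisfies*

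$$\|XX^*-M^\star\|_w\le\frac{3\|e\|}{\delta^\star-\delta}+\sqrt{\frac{\gamma n}{\delta^\star-\delta}}.$$

No condition on the gradient is needed. Riemannian trust-region methods find such a point in a number of iterations polynomial in $1/\gamma$ (Boumal et al., 2019).

As an application, consider a connected power network with nonzero complex voltages $v$, and let $M^\star=vv^*$. The complex power entering line $\{i,j\}$ at bus $i$ is $\alpha_{ij}M^\star_{ii}+\beta_{ij}M^\star_{ij}$, with known $\alpha_{ij}$ and $\beta_{ij}\neq0$. The injection at bus $i$ is the sum of these flows plus a known multiple of $M^\star_{ii}$.

**Corollary 5** (State estimation). *Impose the voltage magnitudes as constraints. Fit the flows by least squares with weights $c_{ij}>0$, and the injections with weights $c_i\ge0$. With exact data, every second-order critical point recovers $vv^*$, provided that*

$$r\ge2+\max_i\;c_i\sum_{j\sim i}c_{ij}^{-1}.$$

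Thus $r=2$ suffices with flows alone. With $c_{ij}=1$ and $c_i=1/\deg(i)$, $r=3$ suffices. Both statements hold for every network and every operating point.

Our last result shows that the diagonal must be imposed. Observing it is not enough.

**Theorem 6** (Unconstrained problem). *Consider the recovery of the all-ones matrix by minimizing $f_0(X)=\frac12\sum_{i,j}w_{ij}(X_iX_j^T-1)^2$ over $X\in\mathbb R^{n\times r}$, where $r\ge2$.*

1. *For $n=2r+2$, there are connected weights with all $w_{ii}>0$ for which $f_0$ has a spurious local minimum.*
2. *The same holds for some $n<6r^2$, with weights in $\{0,1\}$ and $w_{ii}=1$, on a graph of degree less than $3r^2$.*
3. *Suppose that the weights lie in $\{0,1\}$, that $w_{ii}=1$, and that the graph is connected with maximum degree $\Delta$. If $r>\frac52(1+\sqrt{\Delta+1})$, then every second-order critical point recovers the ground truth.*

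For this completion problem, the unconstrained formulation needs search rank $\Theta(\sqrt\Delta)$ in the worst case. By Theorem 3, rank $5$ suffices in the constrained formulation.

## 3. Related work

### 3.1 Isometry conditions

McRae and Zhang (2026) extend sharp RIP thresholds to the matrix LASSO. McRae (2026) restricts the upper isometry bound to a tangent space, and notes that the remaining lower bound still fails for matrix completion. Molybog et al. (2022) proposed combining isometry with sparsity and other structure, an idea that Definition 2 follows. We know of no earlier sharp threshold that holds for all weights.

### 3.2 Matrix completion and state estimation

Ge et al. (2016) exclude spurious local minima in matrix completion using random sampling, incoherence and a regularizer. For deterministic patterns and $r=k$, there can be exponentially many (Yalcin et al., 2022). They also occur in state estimation (Zhang, Lavaei and Baldick, 2019). With exact entrywise data, $M^\star$ can be read off along a spanning tree. Our results concern the landscape of least squares, which also accepts noisy and mixed measurements.

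### 3.3 Synchronization

The constraints in (2) also arise in group synchronization, where the cost is *linear* in $XX^*$. For that cost, McRae and Boumal (2024) prove that $r\ge k+2$ suffices on every connected graph in the real case. See Ling (2026) for recent developments. The random direction (6) below is the one used by McRae and Boumal.

Markdahl et al. (2018) treat certain nonlinear edge costs on real spheres. The sufficiency of $r=5$ when $k=1$, $\delta=0$ and $\mathbb F=\mathbb R$ should be credited to them. These costs are sums over edges, whereas $\mathcal A$ may couple all entries.

Averaging a second variation over conformal vector fields goes back to Lawson and Simons (1973) and Leung (1982). Möbius transformations are also familiar in the study of coupled oscillators (Lipton et al., 2021).

### 3.4 General linear costs

For generic linear costs with a diagonal constraint, search rank about $\sqrt{2n}$ is sufficient (Boumal et al., 2020) and necessary (Waldspurger and Waters, 2020). Special costs fail up to rank $n/2$ (O'Carroll et al., 2022). Theorem 6 finds the same two orders in noiseless rank-1 completion.

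## 4. Preliminaries

### 4.1 Notation

We write $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$, and $\langle\cdot,\cdot\rangle_w$ for the bilinear form associated with $\|\cdot\|_w$. Let $\mathcal U_r$ be the orthogonal or unitary group, and let

$$\mathbb S=\{\xi\in\mathbb F^{k\times r}:\xi\xi^*=I_k\}.$$

Integrals over $\mathbb S$ use the uniform probability measure. The terms *linear*, *affine* and *polynomial* refer to real coordinates unless stated otherwise.

Write $M^\star=ZZ^*$ with $Z_i\in\mathcal U_k$. The substitution $X_i\mapsto Z_i^*X_i$ preserves ranks, weighted norms and the constraints. We may therefore assume that every $Z_i=I_k$. Set

$$G=XX^*,\qquad E=G-M^\star,\qquad p=r-2\chi,$$

so that $E_{ij}=X_iX_j^*-I_k$.

Let $\Gamma\in\mathbb F^{k\times r}$ have independent standard real or complex Gaussian entries. For fixed matrices $C$ of the appropriate sizes,

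$$\mathbb E\,\Gamma\Gamma^*=rI,\qquad\mathbb E\,\Gamma^*C\Gamma=(\operatorname{tr}C)I,\qquad\mathbb E\,\Gamma^*C\Gamma^*=\chi C^T.$$

### 4.2 Explicit expression for the Hessian

A matrix $V$ is tangent to $\mathbb S^N$ at $X$ if every $V_iX_i^*$ is skew-Hermitian. The geodesic with velocity $V$ has acceleration $-V_iV_i^*X_i$. The first two derivatives of $E$ along it are

$$\dot E_{ij}=V_iX_j^*+X_iV_j^*,\qquad\ddot E_{ij}=2V_iV_j^*-V_iV_i^*G_{ij}-G_{ij}V_jV_j^*.\tag{4}$$

With noise $e$, it follows that

$$\nabla^2f(X)[V,V]=\|\mathcal A(\dot E)\|^2+\langle\mathcal A(E)-e,\mathcal A(\ddot E)\rangle.$$

We certify local minima by a standard test. Suppose that an objective is invariant under a compact group acting isometrically. Then a critical point is a local minimum if the Hessian is positive definite on a complement of the tangent space to its orbit.

## 5. Main idea: A symmetry that rescales the error

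A typical perturbation of $X$ moves error from entries of small weight to entries of large weight. No estimate for such a perturbation can be uniform in $w$. We use one that only multiplies each block of the error by nearly identity matrices.

The error $XX^*-ZZ^*$ is unchanged by the hyperbolic rotation

$$X'=X(I+\Gamma^*\Gamma)^{1/2}+Z\Gamma,\qquad Z'=X\Gamma^*+Z(I+\Gamma\Gamma^*)^{1/2}.$$

For small $\Gamma$, let $\Lambda$ be block diagonal with $\Lambda_i=(Z_i')^{-1}$, so that $\Lambda Z'=Z$. Then $X(\Gamma)=\Lambda X'$ satisfies

$$X(\Gamma)X(\Gamma)^*-M^\star=\Lambda E\Lambda^*.\tag{5}$$

In particular, the diagonal constraints are preserved. The curve $s\mapsto X(s\Gamma)$ has velocity

$$V_i=\Gamma-X_i\Gamma^*X_i.\tag{6}$$

**Lemma 7** (Averaged derivatives). *For $X_i,X_j\in\mathbb S$ and the Gaussian direction (6),*

$$\dot E_{ij}=-X_i\Gamma^*E_{ij}-E_{ij}\Gamma X_j^*,\qquad\mathbb E\|\dot E_{ij}\|_F^2=2k\|E_{ij}\|_F^2+2\chi\langle E_{ij}^2,G_{ij}\rangle,$$

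$$\mathbb E\,\ddot E_{ij}=2(\operatorname{tr}E_{ij})G_{ij}-2pE_{ij},\qquad\mathbb E\|V_i\|_F^2=k(p+k).$$

*Proof.* The first identity follows by substituting (6) into (4). Each of its two terms has mean squared norm $k\|E_{ij}\|_F^2$. Their mean inner product is

$$\mathbb E\operatorname{Re}\operatorname{tr}(E_{ij}^*\Gamma X_i^*E_{ij}\Gamma X_j^*)=\chi\langle E_{ij}^2,G_{ij}\rangle.$$

Expanding (6) gives $\mathbb E\,V_iV_j^*=pI+(\operatorname{tr}G_{ij})G_{ij}$, and hence $\mathbb E\,V_iV_i^*=(p+k)I$. The last two identities follow. ∎

### 5.1 Proof of sufficiency in Theorem 3, and of Theorem 4

Assume that $0\le\delta\le\delta^\star$, so that $p\ge2k+\chi$. Let $x=\|E\|_w$, and suppose that $x>0$. Define $T_{ij}=(\operatorname{tr}E_{ij})G_{ij}$. By Lemma 7,

$$Q\equiv\tfrac12\mathbb E\,\nabla^2f(X)[V,V]=\tfrac12\mathbb E\|\mathcal A(\dot E)\|^2+\langle\mathcal A(E)-e,\mathcal A(T-pE)\rangle.$$

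We first check that (3) applies. The matrices $\dot E$, $E$ and $T$ are Hermitian with zero diagonal blocks, and $\operatorname{rank}\dot E\le2r$. The $N\times N$ matrix $[\operatorname{tr}G_{ij}]$ has rank at most $kr$. Hence the block matrix $[(\operatorname{tr}G_{ij})G_{ij}]=T+kG$ has rank at most $kr^2$.

Every combination of $E$ and $T$ therefore has rank at most $kr^2+r+k\le k(r+1)^2$. Applying (3) on their span gives

$$\langle\mathcal A(E),\mathcal A(T-pE)\rangle\le\langle E,T-pE\rangle_w+\delta x\|T-pE\|_w.$$

Each $G_{ij}$ is a contraction. Consequently,

$$\tfrac12\mathbb E\|\dot E\|_w^2\le(k+\chi)x^2,\qquad\|T\|_w\le kx.$$

Write $\langle E,T\rangle_w=(k-\sigma)x^2$. We claim that $\sigma>0$. Indeed,

$$\langle E_{ij},T_{ij}\rangle=|\operatorname{tr}E_{ij}|^2+(\operatorname{Re}\operatorname{tr}E_{ij})\|E_{ij}\|_F^2.$$

The first term is at most $k\|E_{ij}\|_F^2$. The second is negative whenever $E_{ij}\ne0$, because $\operatorname{Re}\operatorname{tr}E_{ij}=-\frac12\|X_i-X_j\|_F^2$.

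It follows that

$$\|T-pE\|_w\le x\sqrt{(p-k)^2+2p\sigma}\le x\Big(p-k+\frac{p\sigma}{p-k}\Big).$$

We also have $\|\mathcal A(T-pE)\|\le\sqrt2(p+k)x$. Combine these bounds with the identity

$$(1+\delta)(k+\chi)-(1-\delta)(p-k)=-(r-\chi)(\delta^\star-\delta)$$

to obtain

$$Q\le-(r-\chi)(\delta^\star-\delta)x^2-\sigma\Big(1-\frac{\delta p}{p-k}\Big)x^2+\sqrt2(p+k)\|e\|x.\tag{7}$$

The middle term is strictly negative, since $\delta p\le\delta^\star(r-\chi)=p-2k-\chi<p-k$.

If $e=0$, then $Q<0$. Thus $\nabla^2f(X)\succeq0$ forces $\|E\|_w=0$. This gives $X_i=X_j$ whenever $w_{ij}>0$, and connectivity gives $XX^*=M^\star$. Conversely, such an $X$ is a global minimum. This proves the first part of Theorem 3.

If $\nabla^2f(X)\succeq-\gamma I$, then Lemma 7 gives $Q\ge-\gamma n(p+k)/2$. Since $p+k\le\frac32(r-\chi)$, inequality (7) yields

$$(\delta^\star-\delta)x^2\le3\|e\|x+\gamma n.$$

Solving for $x$ proves Theorem 4. ∎

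### 5.2 Proof of Corollary 5

After normalization, the flow residuals are $\rho_{ij}=\beta_{ij}|v_i||v_j|E_{ij}$. Hence $\sum c_{ij}|\rho_{ij}|^2$ is a squared weighted norm with connected weights. The injection residuals satisfy

$$c_i\Big|\sum_{j\sim i}\rho_{ij}\Big|^2\le\Big(c_i\sum_{j\sim i}c_{ij}^{-1}\Big)\sum_{j\sim i}c_{ij}|\rho_{ij}|^2.$$

After scaling the weights, (3) therefore holds with $\kappa=1+\max_ic_i\sum_{j\sim i}c_{ij}^{-1}$. Theorem 3 applies when $r\ge1+\kappa$. ∎

## 6. Counterexamples for every $\delta>\delta^\star$

Fix $r\ge2k$ and $\delta>\delta^\star$. The latter condition is equivalent to

$$\mu\equiv\kappa(k+\chi)-(p-k)>0.$$

The estimates of Section 5 are nearly tight when each weighted block $E_{ij}$ is a small multiple of $-I$. We first build such an example with one block $X_\xi=\xi$ for every $\xi\in\mathbb S$. We then smooth its weights and discretize it.

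### 6.1 A continuum counterexample

The group $\mathcal G=\mathcal U_k\times\mathcal U_r$ acts on $\mathbb S$ by $\xi\mapsto U\xi W^*$. It also acts on the real Hilbert space $\mathcal T$ of square-integrable tangent fields. The infinitesimal symmetries form the subspace

$$\mathcal R=\{\xi\mapsto L\xi+\xi B:\ L,B\text{ skew-Hermitian}\}.$$

We use standard consequences of the Peter–Weyl theorem. The isotypic components of $\mathcal T$ under $\mathcal G$, and of $L^2(\mathbb S)$ under $\mathcal U_r$, are finite-dimensional spaces of polynomials. Distinct components are orthogonal for every bounded invariant quadratic form.

Weights are now given by the law of a random pair $(\xi,\eta)$ that is symmetric and $\mathcal G$-invariant. Put $G=\xi\eta^*$ and $E=G-I$. For $v\in\mathcal T$, define $\dot E_v$ and $\ddot E_v$ by (4), with $(X_i,X_j,V_i,V_j)=(\xi,\eta,v(\xi),v(\eta))$. The Hessian we seek is the invariant form

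$$q(v)=\kappa\,\mathbb E\|\dot E_v\|_F^2+\mathbb E\langle E,\ddot E_v\rangle.\tag{8}$$

Let $(\xi,\zeta)$ be a uniform pair in $\mathbb S$ with $\xi\zeta^*=0$. Let $\theta$ be independent and uniform on $[0,\epsilon]$. Set

$$\eta=\xi\cos\theta+\zeta\sin\theta,\qquad t=1-\cos\theta,\qquad\tau=\mathbb E\,t^2\asymp\epsilon^4.$$

Then $E=-tI$, and

$$\langle E,\ddot E_v\rangle=t\|v(\xi)-v(\eta)\|_F^2-t^2\big(\|v(\xi)\|_F^2+\|v(\eta)\|_F^2\big).\tag{9}$$

The mean of (9) is $2\tau(\mathcal D(v)-\|v\|^2)$, where

$$\mathcal D(F)=\frac{1}{2\tau}\,\mathbb E\big[t\,|F(\xi)-F(\eta)|^2\big].$$

**Lemma 8** (Spectral gap). *Let $\epsilon$ be sufficiently small. Write $F=F_0+F_1+F_2$, with $F_0$ constant, $F_1$ linear, and $F_2$ orthogonal to all affine functions. Then*

$$\mathcal D(F)=\|F_1\|^2+\mathcal D(F_2),\qquad\mathcal D(F_2)\ge\tfrac32\|F_2\|^2.$$

The proof is in Appendix A.

**Lemma 9** (Stability). *For sufficiently small $\epsilon$, the form $q$ is nonnegative, and $q(v)=0$ implies $v\in\mathcal R$.*

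*Proof.* Let $\mathcal C\subset\mathcal T$ be the isotypic component of the irreducible real representation $\mathbb F^{k\times r}$. We may treat $\mathcal C$ and $\mathcal C^\perp$ separately.

The map $v\mapsto\int v$ is equivariant, so it vanishes on $\mathcal C^\perp$. Lemma 8 then shows that both terms of (8) are nonnegative there. If both vanish, then $v$ is linear and $\dot E_v=0$. Appendix B shows that this forces $v\in\mathcal R$.

Next we describe $\mathcal C$. An equivariant map $\Gamma\mapsto v_\Gamma$ is determined by its value at $[I,0]$. Write this value as $[\Gamma_1,\Gamma_2]\mapsto[\Omega,Y]$, with $\Omega$ skew-Hermitian. It commutes with the stabilizer $\mathcal U_k\times\mathcal U_{r-k}$.

The element $-I\in\mathcal U_{r-k}$ shows that $\Omega$ depends only on $\Gamma_1$, and $Y$ only on $\Gamma_2$. By Schur's lemma, $Y=a\Gamma_2$ for some $a\in\mathbb F$. Thus

$$v_\Gamma(\xi)=a\Gamma(I-\xi^*\xi)+\Omega(\Gamma\xi^*)\xi.$$

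After renaming $\Gamma$ and $\Omega$, every element of $\mathcal C$ has the form $u_\Gamma+h_\Omega$, where

$$u_\Gamma(\xi)=\Gamma-\xi\Gamma^*\xi,\qquad h_\Omega(\xi)=\Omega(\xi)\xi,$$

and $\Omega$ is a linear map into the skew-Hermitian matrices.

By irreducibility, $q(u_\Gamma)$ is a multiple of $\|\Gamma\|_F^2$. Averaging over Gaussian $\Gamma$ with Lemma 7 identifies the multiple:

$$q(u_\Gamma)=\frac2r\,\mathbb E\big[t^2\big(\mu-(\kappa\chi+k)t\big)\big]\|\Gamma\|_F^2=\frac{2\tau}{r}\big(\mu+O(\epsilon^2)\big)\|\Gamma\|_F^2.$$

Moreover,

$$\dot E_{u_\Gamma}=t(\xi\Gamma^*+\Gamma\xi^*)+t\,\Gamma(\eta-\xi)^*,\qquad\dot E_{h_\Omega}=(1-t)\,\Omega(\xi-\eta).$$

The first term of $\dot E_{u_\Gamma}$ is Hermitian, so it is orthogonal to $\dot E_{h_\Omega}$. Since $\|\xi-\eta\|_F^2=2kt$, the mean inner product of the two derivatives is $O(\tau)\|\Gamma\|_F\|\Omega\|$. Here $\|\Omega\|$ is the $L^2$ norm.

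The mean of (9), viewed as a quadratic form in $(\Gamma,\Omega)$, has norm $O(\tau)$. Finally, $\mathbb E\|\dot E_{h_\Omega}\|_F^2=2\,\mathbb E[t(1-t)^2]\|\Omega\|^2$. Hence there are constants $c,C>0$ such that, for all small $\epsilon$,

$$q(u_\Gamma+h_\Omega)\ge c\epsilon^4\|\Gamma\|_F^2-C\epsilon^4\|\Gamma\|_F\|\Omega\|+c\epsilon^2\|\Omega\|^2.$$

This is positive definite once $\epsilon$ is small enough. ∎

### 6.2 Polynomial weights

Fix such an $\epsilon$, with $\mathbb E\,t>\frac32\tau$. The terms of (8) that involve $v$ at a single point sum to $\int\langle v(\xi),D(\xi)v(\xi)\rangle\,d\xi$. Here $D(\xi)$ is the self-adjoint operator on the tangent space at $\xi$ given by

$$\langle u,D(\xi)u\rangle=2\,\mathbb E\big[\kappa\|u\eta^*\|_F^2-\langle E,uu^*G\rangle\ \big|\ \xi\big].$$

For the pair above, $D(\xi)\succeq2\,\mathbb E[t(1-t)]I\succ0$.

**Lemma 10** (Smoothing). *There is a symmetric, $\mathcal G$-invariant law with a positive polynomial density $K(\xi,\eta)$, for which $D(\xi)\succ0$ and the form (8) is positive definite on $\mathcal R^\perp$.*

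*Proof.* Replace $\eta$ by $\eta g$, where $g\in\mathcal U_r$ is independent and has density proportional to $(2r+\operatorname{Re}\operatorname{tr}g)^j$. This density is positive, invariant under conjugation and inversion, and a positive definite function. It concentrates at $I$ as $j\to\infty$.

The operator $(\Phi F)(\xi)=\mathbb E\,F(\xi g)$ therefore satisfies $0\preceq\Phi\preceq I$. It vanishes on all but finitely many isotypic components. Thus $(\xi,\eta g)$ has a positive polynomial density with the required symmetries. Let $q_j$ be its form (8). By continuity, $D(\xi)\succ0$ for large $j$.

Let $\mathcal F$ be a finite sum of isotypic components of $\mathcal T$ that contains the tangential projections of all affine fields. Then $\mathcal R\subset\mathcal F$. On the finite-dimensional space $\mathcal F\cap\mathcal R^\perp$ we have $q_j\to q$. By Lemma 9, $q_j$ is positive definite there for large $j$.

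Now let $v\in\mathcal F^\perp$. Its coordinates are orthogonal to affine functions. Define the self-adjoint operator $P$ by $\langle F,PF\rangle=\mathbb E[tF(\xi)F(\eta)]$. On such functions, Lemma 8 gives $P\preceq(\mathbb E\,t-\frac32\tau)I$. Since $P$ commutes with $\Phi$, the same bound holds for $P\Phi$. Hence

$$\mathbb E\big[t\|v(\xi)-v(\eta g)\|_F^2\big]\ge3\tau\|v\|^2.$$

For the new pair, (9) holds up to an error of at most $C\|g-I\|(\|v(\xi)\|_F^2+\|v(\eta g)\|_F^2)$. Given $g$, both $\xi$ and $\eta g$ are uniform. Therefore $q_j(v)\ge(\tau-o(1))\|v\|^2$, uniformly on $\mathcal F^\perp$. The spaces $\mathcal F$ and $\mathcal F^\perp$ are $q_j$-orthogonal, so any large $j$ works. ∎

### 6.3 Proof of necessity in Theorem 3

Write the form from Lemma 10 as

$$q_K(v)=\int\langle v(\xi),D(\xi)v(\xi)\rangle\,d\xi+\iint\langle v(\xi),J(\xi,\eta)v(\eta)\rangle\,d\xi\,d\eta.\tag{10}$$

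Here $J$ is a symmetric polynomial kernel acting between tangent spaces.

Choose a finite-dimensional space $\mathcal P$ of polynomial tangent fields that contains $\mathcal R$ and all fields $J(\cdot,\eta)u$, and is closed under multiplication by $D$. This is possible because the operators $D(\xi)$ are conjugate to one another, and so satisfy a common polynomial equation.

By Tchakaloff's (1957) theorem, for any prescribed degree there are points $\xi_1,\dots,\xi_N$ and weights $\pi_i>0$ that integrate all polynomials up to that degree exactly. Take the degree large enough to cover the polynomial integrands below.

**The instance.** Set

$$Z_i=I,\qquad X_i=\xi_i,\qquad w_{ij}=\pi_i\pi_jK(\xi_i,\xi_j).$$

Then $E=XX^*-ZZ^*\neq0$. Let $\mathcal W$ be the real span of the block matrices $[UE_{ij}U^*]$ over $U\in\mathcal U_k$. Let $\Pi$ be the $w$-orthogonal projection onto $\mathcal W$. Choose $\mathcal A$ with

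$$\|\mathcal A(M)\|^2=(1-\delta)\|\Pi M\|_w^2+(1+\delta)\|(I-\Pi)M\|_w^2.$$

Then (3) holds at every rank, and $f(X)>0$. The objective is invariant under the simultaneous action of $\mathcal G$ on the blocks.

Give tangent vectors the inner product $\sum_i\pi_i\langle V_i,V_i'\rangle$. Restriction to the points $\xi_i$ is an isometry on $\mathcal P$, so we identify $\mathcal P$ with its image. The orbit of $X$ has tangent space $\mathcal R$.

**The gradient.** Every $H\in\mathcal W$ has blocks $H(\xi_i,\xi_j)$, for a polynomial $H(\xi,\eta)$ that is invariant under $\mathcal U_r$. Exact integration gives

$$\langle H,\dot E\rangle_w=2\sum_i\pi_i\langle V_i,\phi(\xi_i)\rangle,\qquad\phi(\xi)=\int K(\xi,\eta)H(\xi,\eta)\,\eta\,d\eta.$$

Since $\phi(\xi W)=\phi(\xi)W$ for all $W\in\mathcal U_r$, we have $\phi(\xi)=C\xi$ for a constant matrix $C$. The tangential part of $\phi$ lies in $\mathcal R$. Thus $\Pi\dot E=0$ for all $V\perp\mathcal R$.

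The derivative $(1-\delta)\langle E,\dot E\rangle_w$ of $f$ therefore vanishes on $\mathcal R^\perp$. It vanishes on $\mathcal R$ by invariance. Hence $X$ is critical.

**The Hessian.** For $V\perp\mathcal R$,

$$\nabla^2f(X)[V,V]=(1-\delta)\big(\kappa\|\dot E\|_w^2+\langle E,\ddot E\rangle_w\big).$$

The expression in parentheses is (10) with integrals replaced by sums. Exact integration leaves $D$ unchanged.

Write $V=v+V'$ with $v\in\mathcal P\cap\mathcal R^\perp$ and $V'\perp\mathcal P$. By the choice of $\mathcal P$, every $J$-term involving $V'$ vanishes, as does the $D$-term between $v$ and $V'$. The expression therefore equals

$$q_K(v)+\sum_i\pi_i\langle V_i',D(\xi_i)V_i'\rangle.$$

This is positive unless $V=0$. Hence $X$ is a spurious local minimum. ∎

## 7. The unconstrained problem

Here $k=1$ and $\mathbb F=\mathbb R$. With $S_{ij}=w_{ij}E_{ij}$, we have

$$\nabla f_0(X)=2SX,\qquad\nabla^2f_0(X)[V,V]=2\langle S,VV^T\rangle+\|VX^T+XV^T\|_w^2.\tag{11}$$

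**Example 11.** Let $u_0,\dots,u_r\in\mathbb R^r$ be unit row vectors with pairwise inner products $-1/r$. Index the rows by $(a,s)\in\{0,\dots,r\}\times\{\pm1\}$. Join $(a,+)$ to $(a',-)$ with weight $1$ whenever $a\ne a'$. Give each diagonal entry the weight $\omega=1/(3r-4)$. Then

$$X_{(a,s)}=s\sqrt{3r/4}\;u_a$$

is a spurious local minimum of $f_0$.

*Proof of correctness.* The error equals $-1/4$ on edges and $3r/4-1$ on the diagonal. Hence $S=\frac14(I-A)$, where $A$ is the adjacency matrix.

The eigenvalues of $A$ are $\pm r$, each simple, and $\pm1$, each of multiplicity $r$. The eigenvalue $r$ belongs to the constant vector, and the eigenvalue $1$ to the columns of $X$. In particular, $SX=0$.

The configuration is invariant under $\mathfrak S_{r+1}\times\{\pm1\}$, which permutes the rows transitively and acts absolutely irreducibly on $\mathbb R^r$. Let $\mathcal C$ be the isotypic component of the constant directions $V_i=\Gamma$.

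Directions in $\mathcal C^\perp$ have mean zero, so both terms of the Hessian (11) are nonnegative on them. If both vanish, then $V=XB$ and $u_a(B+B^T)u_{a'}^T=0$ for all $a,a'$. Thus $B$ is skew-symmetric, and $V$ is tangent to the rotation orbit.

The matrices commuting with the stabilizer of row $i$ are spanned by $I$ and $X_i^TX_i$. Hence $\mathcal C$ is spanned by the directions

$$V_i=\alpha\Gamma-\tfrac43\beta\langle X_i,\Gamma\rangle X_i.$$

By Schur's lemma, it suffices to sum the Hessian over an orthonormal basis of vectors $\Gamma$ and check positivity in $(\alpha,\beta)$. Per row, the first term of (11) contributes $\frac12r(r-1)(2\beta^2-(\alpha-\beta)^2)$. In the second term, the edges contribute $\frac32r(r+1)(\alpha-\beta)^2$ and the diagonal contributes $3r\omega(\alpha-r\beta)^2$. The total is

$$r(r+2)(\alpha-\beta)^2+r(r-1)\beta^2+3r\omega(\alpha-r\beta)^2,$$

which is positive definite for $r\ge2$. ∎

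*Proof of Theorem 6.* Example 11 proves part 1.

For part 2, replace each vertex by $3r-4$ copies and each edge by a complete bipartite graph. Give all these edges and all diagonal entries weight $1$. The new graph has $2(r+1)(3r-4)<6r^2$ vertices and degree $r(3r-4)$.

On matrices that are constant across copies, the objective is $(3r-4)^2$ times that of Example 11. By symmetry, the replicated point is critical, and its Hessian does not couple these directions to their orthogonal complement. On that complement the adjacency matrix vanishes, so $S$ acts as $(3r/4-1)I\succ0$. The replicated point is therefore a spurious local minimum.

For part 3, criticality gives $\sum_jw_{ij}(G_{ij}-1)G_{ij}=0$ for every $i$. Since $G_{ij}(1-G_{ij})\le1/4$, we have $G_{ii}(G_{ii}-1)\le\Delta/4$. Hence every entry of $G$ is at most $R=\frac12(1+\sqrt{\Delta+1})$.

Identity (5) does not use the constraints. It gives

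$$f_0(X(s\Gamma))=\tfrac12\sum_{i,j}w_{ij}E_{ij}^2\Lambda_i^2\Lambda_j^2,\qquad\Lambda_i^{-1}=s\langle X_i,\Gamma\rangle+\sqrt{1+s^2\|\Gamma\|^2}.$$

For Gaussian $\Gamma$, the mean coefficient of $s^2$ in $\Lambda_i^2\Lambda_j^2$ is

$$3G_{ii}+3G_{jj}+4G_{ij}-2r\le10R-2r<0.$$

A second-order critical point therefore has $f_0=0$. Its rows are unit vectors that agree across edges, so $XX^T$ is the all-ones matrix. ∎

## 8. Conclusions

Once the diagonal is imposed, the Frobenius norm in RIP can be replaced by any connected weighted norm. For every $r\ge2k$, the exact threshold is $\delta^\star=1-2(k+\chi)/(r-\chi)$. Sufficiency comes from hyperbolic rotations, which rescale the error block by block. Necessity comes from configurations in which these rotations are the weakest directions.

The threshold is sharp over the class of all weights, so a particular graph may tolerate a larger constant. We have not determined the threshold for $k<r<2k$, and our proof gives no explicit bound on the size of the counterexamples in Theorem 3. For $k>1$, we need entire diagonal blocks rather than diagonal entries alone.

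## Appendix A. Detailed proof of Lemma 8

Let $(P_\theta F)(\xi)=\mathbb E_\zeta F(\xi\cos\theta+\zeta\sin\theta)$. This operator is self-adjoint, fixes constants, and multiplies linear functions by $\cos\theta$. This proves the identity in the lemma. We prove the inequality first in the limit $\epsilon\to0$.

**The limiting operator.** On polynomials, define $\mathcal L=-\partial_\theta^2P_\theta|_{\theta=0}$. Explicitly,

$$\mathcal LF=F'(\xi)[\xi]-\mathbb E_\zeta F''(\xi)[\zeta,\zeta].$$

Given $\xi$, the matrix $\zeta$ has the same second moments as $\Gamma(I-\xi^*\xi)/\sqrt{r-k}$. Also, $\Gamma(I-\xi^*\xi)$ and $\Gamma\xi^*\xi$ are independent. For $F$ homogeneous of degree $d$, it follows that

$$\mathcal LF=dF+\frac{\mathbb E\,F''[\Gamma\xi^*\xi,\Gamma\xi^*\xi]-\mathbb E\,F''[\Gamma,\Gamma]}{r-k}.$$

The second expectation has degree at most $d-2$. Since $\Gamma\xi^*$ is a standard $k\times k$ Gaussian matrix, the first expectation equals

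$$(2-\chi)\sum_{i,j}\Big(\sum_b\xi_{bi}\bar\xi_{bj}\Big)\Big(\sum_a\partial_{ai}\bar\partial_{aj}\Big)F,$$

with bars omitted in the real case.

In the Fischer inner product, multiplication by a variable is adjoint to differentiation in that variable. The displayed operator is therefore positive semidefinite. Thus $\mathcal L$ is block triangular with respect to degree, and its degree-$d$ block has eigenvalues at least $d$.

Since $\mathcal L$ is symmetric in $L^2(\mathbb S)$, we conclude that

$$\langle F,\mathcal LF\rangle\ge2\|F\|^2\quad\text{for every polynomial }F\text{ orthogonal to affine functions.}\tag{12}$$

**Passing to small $\epsilon$.** We use a compactness argument in the style of Bourgain, Brezis and Mironescu (2001). Regard $F$ as a function of the first $k$ rows of $g\in\mathcal U_r$. Let $R_\theta$ rotate the first $k$ rows into the next $k$ by the angle $\theta$.

Expand $F=\sum_{\ell\in\mathbb Z}F^{(\ell)}$ in Fourier modes for the action $g\mapsto R_\theta g$. Then

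$$\mathcal D(F)=\sum_\ell\varphi_\epsilon(\ell)\|F^{(\ell)}\|^2,\qquad\varphi_\epsilon(\ell)=\tau^{-1}\,\mathbb E[t(1-\cos\ell\theta)].$$

For polynomials, $\langle F,\mathcal LF\rangle=\sum_\ell\ell^2\|F^{(\ell)}\|^2$.

For fixed $\ell$, we have $\varphi_\epsilon(\ell)\to\ell^2$ as $\epsilon\to0$. Integrating over $\theta\in[\epsilon/2,\epsilon]$ also gives $\varphi_\epsilon(\ell)\ge c\min\{\ell^2,\epsilon^{-2}\}$.

Suppose that the inequality in the lemma fails. Then there are $\epsilon_\nu\to0$ and unit functions $F_\nu$, orthogonal to affine functions, with $\mathcal D(F_\nu)<3/2$ at $\epsilon=\epsilon_\nu$. The lower bound on $\varphi_\epsilon$ gives

$$\|F_\nu(R_\theta\,\cdot)-F_\nu\|\le C(|\theta|+\epsilon_\nu).$$

Each $F_\nu$ is also invariant under left multiplication by the subgroup $\mathcal U_{r-k}$ acting on the last $r-k$ rows. The conjugates of the generator of $R_\theta$ by this subgroup span the off-diagonal skew-Hermitian blocks. Together with the Lie algebra of $\mathcal U_{r-k}$, they generate that of $\mathcal U_r$.

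By the Chow–Rashevskii theorem, every $h$ near $I$ is a product of boundedly many elements of $\mathcal U_{r-k}$ and rotations $R_\theta$, with angles tending to zero as $h\to I$. Hence $\|F_\nu(h\,\cdot)-F_\nu\|\le o(1)+C\epsilon_\nu$ as $h\to I$, uniformly in $\nu$.

By the Riesz–Kolmogorov theorem, a subsequence converges in $L^2$ to a unit function $F$ orthogonal to affine functions. Fatou's lemma gives $\sum_\ell\ell^2\|F^{(\ell)}\|^2\le3/2$.

On the other hand, the isotypic projections for the right action of $\mathcal U_r$ commute with the left action of $R_\theta$. They send $F$ to polynomials orthogonal to affine functions. Summing (12) over these components gives $\sum_\ell\ell^2\|F^{(\ell)}\|^2\ge2$, a contradiction. ∎

## Appendix B. Null directions in Lemma 9

Let $v:\mathbb F^{k\times r}\to\mathbb F^{k\times r}$ be real-linear and tangent on $\mathbb S$, with $\dot E_v=0$. We show that $v\in\mathcal R$.

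Expanding $\dot E_v$ and using tangency gives

$$v(\xi)\zeta^*+\xi v(\zeta)^*=0$$

for all $\xi,\zeta\in\mathbb S$ with $\xi\zeta^*=0$. The group $\mathcal U_k$ spans $\mathbb F^{k\times k}$ over $\mathbb R$, and $r\ge2k$. The identity therefore extends to $\xi=ax$ and $\zeta=e_1y$, where $a$ is any column and $x\perp y$ are rows. With $u(y)=e_1^*v(e_1y)$, it reads

$$v(ax)\,y^*=-a\,x\,u(y)^*\qquad(x\perp y).$$

In the complex case, replacing $y$ by $iy$ shows that the antilinear part of $u$ maps every $y$ into $\mathbb Cy$. Since $r\ge2$, that part is zero. In either field, we can thus write $u(y)=-yB^*$ for some matrix $B$.

It follows that $v(ax)-axB$ annihilates $y^*$ for every $y\perp x$. Hence it equals $\lambda(a,x)x$ for some column $\lambda(a,x)$. Additivity in $x$, applied to linearly independent rows, shows that $\lambda$ does not depend on $x$. Moving scalars between $a$ and $x$ then shows that $\lambda$ is $\mathbb F$-linear in $a$. Therefore $v(\xi)=L\xi+\xi B$ for some matrix $L$.

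Tangency now gives $L+L^*+\xi(B+B^*)\xi^*=0$ on $\mathbb S$. Its $(1,1)$ entry forces $B+B^*=cI$ for a real $c$, and so $L+L^*=-cI$. Replacing $(L,B)$ by $(L+\frac c2I,\,B-\frac c2I)$ makes both matrices skew-Hermitian without changing $v$. ∎

## References

N. Boumal, P.-A. Absil and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. *IMA J. Numer. Anal.*, 39, 2019.

N. Boumal, V. Voroninski and A. S. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.*, 73, 2020.

J. Bourgain, H. Brezis and P. Mironescu. Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*, 2001.

R. Ge, J. D. Lee and T. Ma. Matrix completion has no spurious local minimum. *NeurIPS*, 2016.

H. B. Lawson and J. Simons. On stable currents and their application to global problems in real and complex geometry. *Ann. of Math.*, 98, 1973.

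P.-F. Leung. On the stability of harmonic maps. In *Harmonic Maps*, Lecture Notes in Mathematics 949, 1982.

S. Ling. Improved global landscape guarantees for low-rank factorization in synchronization. arXiv:2601.20292, 2026.

M. Lipton, R. Mirollo and S. H. Strogatz. The Kuramoto model on a sphere: Explaining its low-dimensional dynamics with group theory and hyperbolic geometry. *Chaos*, 31, 2021.

J. Markdahl, J. Thunberg and J. Gonçalves. Almost global consensus on the $n$-sphere. *IEEE Trans. Automat. Control*, 63, 2018.

A. D. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146, 2026.

A. D. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.*, 34, 2024.

A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

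I. Molybog, S. Sojoudi and J. Lavaei. Role of sparsity and structure in the optimization landscape of non-convex matrix sensing. *Math. Program.*, 193, 2022.

L. O'Carroll, V. Srinivas and A. Vijayaraghavan. The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound. *NeurIPS*, 2022.

V. Tchakaloff. Formules de cubatures mécaniques à coefficients non négatifs. *Bull. Sci. Math.*, 81, 1957.

I. Waldspurger and A. Waters. Rank optimality for the Burer–Monteiro factorization. *SIAM J. Optim.*, 30, 2020.

B. Yalcin, H. Zhang, J. Lavaei and S. Sojoudi. Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods. *AISTATS*, 2022.

R. Y. Zhang. Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime. arXiv:2104.10790, 2021.

R. Y. Zhang, J. Lavaei and R. Baldick. Spurious local minima in power system state estimation. *IEEE Trans. Control Netw. Syst.*, 6, 2019.

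R. Y. Zhang, S. Sojoudi and J. Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. *J. Mach. Learn. Res.*, 20, 2019.
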